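# Approaching the Optimal Prediction Sets in a Few Rounds of Human-AI Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision support system can help a human expert classify an instance by restricting their choice to a prediction set. However, the set that makes the expert most accurate is NP-hard to find, even approximately. In this paper, we show that a small amount of interaction gets around this obstacle, and we determine how much is needed. We first give a simple, efficient algorithm that shows the expert at most $r$ nested sets, returns one of the expert's own picks, and has error at most $1+1/r$ times that of the optimal prediction set. The guarantee holds for every instance, any number of labels and every random utility expert. Then, we show that the factor $1+1/r$ is optimal for every $r$. Under the Small-Set Expansion Hypothesis, and unless NP ⊆ BPP, no polynomial-time system with $r$ rounds guarantees a smaller constant, even if the expert follows a known mixture of multinomial logit models.

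## 1 Introduction

Human experts and classifiers often make different mistakes. This raises the hope of human-AI complementarity, in which the two together are more accurate than either alone. One way to pursue it is to let the classifier rule out some labels and ask the expert to choose among the rest [2, 3]. Human subject studies have found that such prediction sets do improve accuracy [3, 5].

The sets are usually built with conformal prediction, which ignores which labels the expert tends to confuse. De Toni et al. [1] showed that this can cost accuracy, and they asked for the optimal sets. They proved that, with $L$ labels, the optimal accuracy is NP-hard to approximate within $L^{1-\epsilon}$. They also gave a greedy algorithm that does at least as well as conformal prediction, but it has no guarantee relative to the optimum. This leaves open whether an efficient system can deliver the accuracy that optimal prediction sets make possible.

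Their hardness result concerns systems that consult the expert once. Yet, when an answer looks doubtful, a system could remove that label and ask again. In this work, we determine what such follow-up questions are worth.

**Our contributions.** We introduce an algorithm that shows at most $r$ nested prediction sets and has error at most
$$\left(1+\frac1r\right)e^*,$$
where $e^*$ is the expert's error under the optimal prediction set (Theorem 1). Thus, $\lceil 1/\epsilon\rceil$ rounds suffice to come within a factor $1+\epsilon$, however many labels there are. On average, the algorithm shows at most $1+4re^*$ sets. It applies to every random utility expert. Under the mixture of multinomial logit models (MNLs) of [1], it uses $O(L^3)$ arithmetic operations, compared with $O(L^4)$ for the greedy algorithm. It can also be run directly on calibration data, with no parametric expert model (Theorem 2).

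We then prove a matching lower bound for every $r$, under the Small-Set Expansion Hypothesis (Theorem 3). It holds for mixtures of MNLs, and for systems that may show arbitrary sets and output arbitrary labels. The best factors that efficient systems can guarantee with $1,2,3,\dots$ rounds are therefore $2,\frac32,\frac43,\dots$

**Further related work.** Our work relates to human-AI collaboration with sets, assortment optimization, and the approximability of covering problems.

Work on prediction sets for decision support has studied how to tune a conformal predictor [2, 3] and how to limit the harm it causes [4]. Noorani et al. [6, 7] let an AI revise sets proposed by a human, in one or several rounds, subject to requirements on harm and complementarity. Agreement protocols [8] let a human and a model exchange predictions repeatedly. None of these competes with the optimal prediction set. The last step of our algorithm combines the expert's answers with the classifier by Bayes' rule, as Kerrigan et al. [9] do for a single answer.

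Assortment optimization is also hard to approximate under general distributions over rankings [10], and sequential offers have been studied under the MNL [11]. There, the seller knows the revenue of the chosen product. Here, the system cannot see whether the expert's pick is right.

Our discarding rule is in the spirit of Pitt's randomized algorithm for vertex cover [12]. For one round and an explicitly listed distribution over rankings, a factor of two also follows from algorithms for minimum satisfiability [13]. For vertex cover, two is optimal under the Unique Games Conjecture [14], and a recent preprint proves this NP-hardness outright [15]. These results do not address interaction. Our reduction adapts ideas of Raghavendra et al. [17], Bansal and Khot [18] and Manurangsi [19], which we identify in Appendix A.3.

## 2 Decision Support Systems Based on Sequences of Prediction Sets

We consider a classification task with features $X$ and ground truth label $Y\in\mathcal Y=\{1,\dots,L\}$, where $L\ge2$. Unless stated otherwise, we fix an instance $X=x$ and condition all probabilities on it.

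The expert follows a *random utility model*. That is, they hold a random ranking $\succ$ of the labels and, given a nonempty set $S$, pick its highest ranked element $\operatorname{top}(S)$. The joint distribution of $(Y,\succ)$ is arbitrary and may depend on $x$. In particular, the expert may have information that the classifier lacks. Our benchmark is the error under the optimal prediction set,
$$e^*=e^*(x)=\min_{\emptyset\ne S\subseteq\mathcal Y}P(\operatorname{top}(S)\neq Y).$$
The set $\mathcal Y$ corresponds to the expert alone and a singleton to a classifier alone, so $e^*$ is at most the error of either.

An *$r$-round system* shows a set $S_1$, observes the pick $J_1=\operatorname{top}(S_1)$, chooses a set $S_2$, and so on. After at most $r$ sets, it outputs a label. We call the system *narrowing* if $S_{t+1}\subseteq S_t\setminus\{J_t\}$ for all $t$ and its output is one of the picks.

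The mixture of MNLs in [1, 2] is a special case. Given a confusion matrix $C$ with positive entries, it ranks the labels by increasing $E_j/C_{jY}$, where the $E_j$ are standard exponential variables, independent of each other and of $Y$. By memorylessness, for sets with $S_{s+1}\subseteq S_s\setminus\{j_s\}$ and $j_s\in S_s$,
$$P\big(\operatorname{top}(S_s)=j_s\text{ for all }s\le t\mid Y=y\big)=\prod_{s=1}^t\frac{C_{j_sy}}{\sum_{j\in S_s}C_{jy}}.\tag{1}$$
Hence, for a narrowing system, it makes no difference whether such an expert keeps one ranking or chooses afresh in each round. Our results cover both readings.

## 3 On the Power of Asking Again

Repeating the question is not enough by itself. Suppose there are $m\ll L$ *distractor* labels, each of probability $2/(L+m)$, and every other label has probability $1/(L+m)$. The expert ranks the distractors first, in a fixed order, and the true label next if it is not among them. This is a limit of mixtures of MNLs.

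Removing the distractors gives error $2m/(L+m)$, which is close to zero. In contrast, every nonempty conformal set that follows the label probabilities contains a distractor, and so does every set built by the greedy algorithm of [1]. These sets have error close to one. Asking $r\le m$ times from such a conformal set, and deleting each pick, yields only distractors. A good system must therefore decide which labels to drop without spending a question on them.

**A simple randomized algorithm.** Our algorithm maintains a set $S$ of candidate labels, the number $k$ of questions left, and the transcript $H$ of sets and picks so far. For $j\in S$, it computes
$$p_j=P(Y=j\mid H),\qquad d_j=P\big(\operatorname{top}(S)=j,\ Y\in S\setminus\{j\}\mid H\big).\tag{2}$$
The ratio $d_j/p_j$ compares how often $j$ draws the expert away from the truth with how often $j$ is the truth.

> **Algorithm 1: Discard or ask**
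>
> Start with $S=\mathcal Y$, $k=r$ and $H$ empty. While $k>0$:
>
> 1. Delete from $S$ all labels with $p_j=0$. If $S$ is empty, exit the loop.
> 2. Draw one of the following actions, with probability proportional to its weight.
>    - *Discard $j$*, with weight $d_j/p_j$, for each $j\in S$. Delete $j$ from $S$.
>    - *Ask*, with weight $k$. Show $S$, observe the pick $J$, add $(S,J)$ to $H$, delete $J$ from $S$, and decrease $k$ by one.
> 3. If some pick $J$ so far has $P(Y=J\mid H)\ge1/2$, exit the loop.
>
> Return the pick $J$ with the largest $P(Y=J\mid H)$.

A sole remaining label has $d_j=0$, so the algorithm always asks at least once. It is narrowing and performs at most $L$ actions. Under a mixture of MNLs, Eq. 1 gives
$$d_j=\sum_{y\in S\setminus\{j\}}p_y\,\frac{C_{jy}}{\sum_{i\in S}C_{iy}},$$
so a run takes $O(L^3)$ arithmetic operations. The running time is also polynomial whenever the distribution of $(Y,\succ)$ is listed explicitly.

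The following theorem is our main result. All proofs are deferred to Appendix A.

**Theorem 1.** *For every $r\ge1$, every instance and every random utility expert, Algorithm 1 has error at most $(1+1/r)\,e^*$. It never shows more than $r$ sets, and it shows at most $1+4re^*$ sets in expectation.*

The algorithm never finds an optimal set $S^*$. In the proof, we use $S^*$ only to define a reference rule, which returns the first pick that lies in $S^*$. Suppose the expert would have been right under $S^*$. Since the sets are nested, the reference rule is then right as long as the true label is picked at some point.

The risk is that the algorithm discards the true label. However, it tends to discard members of $S^*$ only when they often distract the expert, and on those outcomes $S^*$ itself fails. The weights in Step 2 make these two effects cancel. Finally, the most probable pick is at least as accurate as the reference rule, and it can be computed without knowing $S^*$.

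Theorem 1 has a direct consequence for complementarity. Suppose that some prediction set cuts the error of the better of the expert and the classifier by a fraction $\gamma>0$. Then Algorithm 1 outperforms both once $r\ge1/\gamma$, because $(1+\gamma)(1-\gamma)<1$.

**Dispensing with the expert model.** Assume now that the expert's ranking is independent of $X$ given $Y$, as it is under the mixture of MNLs, but is otherwise arbitrary. For each label $y$, we collect $m$ independent rankings on calibration instances with $Y=y$.

Given a classifier $f$, the *empirical model* at $x$ draws $Y\sim f(x)$ and then one of the $m$ rankings for $Y$ uniformly. We run Algorithm 1 with all probabilities computed in this model. If the observed transcript has empirical probability zero, we return the latest pick.

**Theorem 2.** *Let $m\ge\frac{9}{2\epsilon^2}\big(L^r\ln(4L)+\ln(2L/\delta)\big)$. With probability at least $1-\delta$ over the calibration data, for all $x$ simultaneously, the true error of this system is at most*
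$$\left(1+\frac1r\right)e^*(x)+\epsilon+3\,d_{\mathrm{TV}}\big(f(x),P(Y\mid X=x)\big).$$

For fixed $r$, both the amount of data and the running time are polynomial.

## 4 On the Hardness of Improving the Factor $1+1/r$

One may wonder whether a cleverer system could converge faster in $r$, or match $e^*$ after a few rounds. We show that it cannot, assuming a standard hypothesis of Raghavendra and Steurer [16].

Consider a regular, weighted, undirected graph with vertex set $V$, and let $\mu$ be the uniform distribution on $V$. For $T\subseteq V$, let $\operatorname{in}(T)$ be the probability that a uniform vertex and a random neighbor of it both lie in $T$. The *Small-Set Expansion Hypothesis* states that, for every $\eta>0$, there is $\delta\in(0,1/2]$ for which it is NP-hard to distinguish between two cases:

- YES: some $U\subseteq V$ with $\mu(U)=\delta$ has $\operatorname{in}(U)\ge(1-\eta)\delta$.
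- NO: every $T\subseteq V$ with $\mu(T)=\delta$ has $\operatorname{in}(T)\le\eta\delta$.

**Theorem 3.** *Assume the Small-Set Expansion Hypothesis, and fix $r\ge1$ and $\zeta>0$. Given a label distribution and a mixture of MNLs, it is NP-hard to distinguish between the following cases:*

- *some single prediction set has accuracy at least $\frac1{r+1}-\zeta$;*
- *every $r$-round system, whatever its running time, has accuracy at most $\zeta$.*

*Consequently, unless NP ⊆ BPP, no randomized polynomial-time $r$-round system guarantees error at most $(1+1/r-\epsilon)\,e^*$, for any fixed $\epsilon>0$.*

In the proof, we hide the true label behind $r$ blocks of distractors. In the NO case, any set that reaches beyond a block almost surely meets that block too. A system thus uncovers at most one block per round and runs out of rounds just before the true label. In the YES case, a planted set contains the true label and avoids all $r$ blocks with probability close to $\frac12\cdot\frac23\cdots\frac r{r+1}=\frac1{r+1}$.

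The theorem remains true if the system may show any fixed number of sets in each round. The improvement in Theorem 1 therefore depends on adapting to the expert's answers.

## 5 Discussion and Limitations

In this section, we discuss what our results assume and what they leave open.

**Expert behavior.** We assume that being asked again does not change how the expert ranks the remaining labels. Real experts may read a follow-up question as a hint, or they may tire. Our results are theoretical, and a human subject study would be needed to measure these effects.

**Methodology.** Algorithm 1 may return an earlier pick. If the expert's last answer must be final, the same factor is achievable in time $L^{O(r)}$. One omits Step 3, fixes the random coins, and finds the best stopping rule on the resulting tree by backward induction. This suffices because our reference rule is itself a stopping rule. We do not compete with the best $r$-round system, and we do not know whether the factor $L^r$ in Theorem 2 is necessary.

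**Hardness analysis.** Theorems 1 and 2 need no complexity assumption, whereas Theorem 3 rests on an unproven hypothesis. It is also a worst-case statement. On particular instances, an interactive system can be more accurate than every single prediction set.

## 6 Conclusions

We have shown that an efficient system can approach the performance of optimal prediction sets without computing them. With $r$ nested sets, a simple randomized rule comes within a factor $1+1/r$ of the optimal error for every random utility expert. Under the Small-Set Expansion Hypothesis, efficient systems cannot improve this factor for any $r$.

## A Proofs

### A.1 Proof of Theorem 1

Fix an optimal set $S^*$ and let $\mathcal E=\{\operatorname{top}(S^*)=Y\}$, so that $P(\bar{\mathcal E})=e^*$. The *full run* is Algorithm 1 without Step 3. The actual run is an initial segment of it.

The random actions depend on $(Y,\succ)$ only through $H$. Hence, given everything the algorithm has done so far, $(Y,\succ)$ has distribution $P(\cdot\mid H)$.

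**Lemma 4.** *Start the full run from a state $(S,k,H)$. Let $\ell(S,k,H)$ be the probability, given $H$, that $\mathcal E$ holds, $Y\in S$, and no subsequent pick equals $Y$. Then*
$$k\,\ell(S,k,H)\le P(\bar{\mathcal E},\,Y\in S\mid H).$$

*Proof.* We use induction on $|S|$. The claim is trivial if $S=\emptyset$ or $k=0$. Deleting labels with $p_j=0$ changes neither side, so we assume there are none. All probabilities below are conditional on $H$. Define
$$\beta=P(\bar{\mathcal E},Y\in S),\qquad d_{\rm in}=\sum_{j\in S\cap S^*}d_j,\qquad d_{\rm out}=\sum_{j\in S\setminus S^*}d_j.$$
Let $\ell_j$ be the probability of the event in the lemma when the next action is to discard $j$. Define $\ell_{\rm ask}$ likewise.

*Discarding.* Let $u_j=P(\mathcal E,Y=j)$. Then $\ell_j=u_j+\ell(S\setminus\{j\},k,H)$. The induction hypothesis gives $k\,\ell(S\setminus\{j\},k,H)\le\beta-(p_j-u_j)$, and so
$$k\ell_j-\beta\le(k+1)u_j-p_j.$$
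For $j\in S^*$, the right side is at most $kp_j$. For $j\notin S^*$, we have $u_j=0$, so it equals $-p_j$. Therefore,
$$\sum_{j\in S}\frac{d_j}{p_j}(k\ell_j-\beta)\le k\,d_{\rm in}-d_{\rm out}.\tag{3}$$

*Asking.* The events $\mathcal D_j=\{\operatorname{top}(S)=j,\ Y\in S\setminus\{j\}\}$ are disjoint and have probabilities $d_j$. Write $\ell_{\rm ask}=\sum_jv_j$, where $v_j$ is the probability that $\mathcal E\cap\mathcal D_j$ holds and $Y$ is not picked later.

If $j\in S^*$, then on $\mathcal D_j$ a member of $S^*$ is ranked above $Y$. Thus, $\mathcal D_j\subseteq\bar{\mathcal E}$ and $v_j=0$.

If $j\notin S^*$, we apply the induction hypothesis to the state that follows the pick $j$ and multiply by the probability of that pick. Together with a trivial bound, this gives
$$(k-1)v_j\le P(\bar{\mathcal E}\cap\mathcal D_j),\qquad v_j\le P(\mathcal E\cap\mathcal D_j).$$
Adding the two bounds and summing over $j\notin S^*$ gives $k\ell_{\rm ask}\le d_{\rm out}$. Summing only the first gives $(k-1)\ell_{\rm ask}\le\beta-d_{\rm in}$, because the events $\mathcal D_j$ with $j\in S^*$ already contribute $d_{\rm in}$ to $\beta$. Hence,
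$$k(k\ell_{\rm ask}-\beta)=k\ell_{\rm ask}+k\big((k-1)\ell_{\rm ask}-\beta\big)\le d_{\rm out}-k\,d_{\rm in}.\tag{4}$$

Let $w=k+\sum_jd_j/p_j$ be the total weight. The left sides of Eqs. 3 and 4 add up to $w\,(k\,\ell(S,k,H)-\beta)$, and the right sides add up to zero. ∎

**The error.** Let $\tilde Y_t$ be the first pick in $S^*$ among the first $t$ picks of the full run. If there is none, $\tilde Y_t$ is undefined and counts as wrong.

Suppose that $\mathcal E$ holds and $J_s=Y$ for some $s\le t$. The earlier sets all contained $Y$, so the earlier picks are ranked above $Y$ and lie outside $S^*$. Thus, $\tilde Y_t=Y$. Applying Lemma 4 to the initial state, we obtain
$$P(\tilde Y_r\ne Y)\le P(\bar{\mathcal E})+P(\mathcal E,\ Y\text{ is never picked})\le(1+1/r)\,e^*.\tag{5}$$

It remains to compare the output $J$ with $\tilde Y_r$. Condition on the state in which the actual run ends.

- If the full run also ends there, or some pick already lies in $S^*$, then $\tilde Y_r$ is a known pick or is undefined. By its choice, $J$ is at least as likely to be correct.
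- Otherwise, the run ended in Step 3 and $J\notin S^*$. Then $J$ is correct with probability at least $1/2$. Since $\tilde Y_r$ never equals $J$, it is correct with probability at most $1/2$.

So the error of the algorithm is also bounded by Eq. 5.

**The number of sets.** The algorithm shows more than $t$ sets only if, after $t$ picks, every pick has posterior probability below $1/2$. In such a state, $\tilde Y_t$ is wrong with probability at least $1/2$. Thus, for $1\le t<r$,
$$P(\text{more than }t\text{ sets})\le2P(\tilde Y_t\ne Y)\le2(1+1/r)e^*+2c_t,$$
where $c_t$ is the probability that $\mathcal E$ holds and the full run picks $Y$ after round $t$. On this event, $J_t\notin S^*$ and $Y\in S_t\setminus\{J_t\}$.

In any iteration of the full run, the probability that the algorithm asks and $\mathcal D_j$ occurs is $kd_j/w$. The probability that it discards $j$ and $Y=j$ is $d_j/w$. We sum over iterations and over $j\notin S^*$. Since $k\le r$ and $Y$ is discarded at most once,
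$$\sum_tc_t\le rP(Y\notin S^*)\le re^*.$$
The expected number of sets is therefore at most $1+2(r-1)(1+1/r)e^*+2re^*\le1+4re^*$. ∎

### A.2 Proof of Theorem 2

By padding with ignored questions, we may assume that every system uses exactly $r$ rounds. A deterministic system assigns a set to each of the at most $2L^{r-1}$ sequences of fewer than $r$ picks. It also assigns an output to each of the $L^r$ sequences of $r$ picks. So there are at most $(4L)^{L^r}$ such systems.

By Hoeffding's inequality and a union bound, the following holds with probability at least $1-\delta$. For every deterministic system and every $y$, the empirical and true errors given $Y=y$ differ by at most $\epsilon/3$. By averaging, the same holds for every randomized system, even one chosen using the data.

On this event, for every $x$, the true error of any $r$-round system is within
$$\xi=\epsilon/3+d_{\rm TV}\big(f(x),P(Y\mid X=x)\big)$$
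of its error in the empirical model. This includes systems that show a single set, so the empirical optimum is at most $e^*(x)+\xi$. By Theorem 1, the true error of the algorithm is at most
$$(1+1/r)(e^*(x)+\xi)+\xi\le(1+1/r)e^*(x)+3\xi.\qquad∎$$

### A.3 Proof of Theorem 3

Let $n=|V|$. We may assume that $n$ exceeds any given constant, since smaller instances can be solved directly. We write $G$ for the random walk operator of the graph.

In a NO instance, for every $\Gamma\ge1$,
$$\mu(T)\le\Gamma\delta\quad\Longrightarrow\quad\operatorname{in}(T)\le2\Gamma^2\eta\delta.\tag{6}$$
If $\mu(T)\le\delta$, this follows by enlarging $T$. Otherwise, it follows by averaging over the subsets of $T$ of size $\delta n\ge2$. A random such subset contains any given pair of vertices of $T$ with probability at least $1/(2\Gamma^2)$. Taking $T=V$ shows that large NO instances exist only if $\delta\le2\eta$, which we assume from now on.

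Fix an integer $\lambda\ge1$ and let $R=\lceil\lambda/\delta\rceil$, so that $\lambda\le R\delta\le2\lambda$. A *bag* is a multiset of $R$ vertices, and $\mathcal B$ is the set of bags. We also write $\mu$ for the distribution on $\mathcal B^D$ obtained from $DR$ independent uniform vertices. In a YES instance, a bag is *marked* if it meets $U$. The *pattern* of a tuple of bags records which of them are marked.

**Lemma 5.** *For all integers $\lambda,D\ge1$ and every $\theta\in(0,1)$, there are $\Delta$ and $\eta_0>0$ with the following property. For any fixed $\eta\le\eta_0$ and $\delta\le2\eta$, one can compute in polynomial time the distribution of a random tuple $(W_1,\dots,W_\Delta)$, called a cluster, such that each $W_i\in\mathcal B^D$ has distribution $\mu$ and:*

*(a) in a YES instance, all the $W_i$ have the same pattern with probability at least $1-\theta$;*

*(b) in a NO instance, for every $T\subseteq\mathcal B^D$ with $\mu(T)\ge\theta$, some $W_i$ lies in $T$ with probability at least $1-\theta$.*

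The lemma is close to Manurangsi's hardness result for hypergraph bisection [19], which builds on [17, 18]. Our bags, pools and fresh vertices adapt their constructions. We additionally need $\Delta$ to be independent of $\eta$, so that clusters with very different $\theta$ can share one graph. Step 3 below is an "it ain't over till it's over" statement [20]. The idea of revealing coordinates in random order and using relative entropy comes from Eldan et al. [21].

*Proof.* Set, in this order,
$$B=\Big\lceil\frac{16}{\theta^2}\Big\rceil,\quad\omega=\frac{\theta}{8BD\lambda},\quad\ln\frac1\gamma=\frac{4\ln(2/\theta)}{\theta\omega^2},\quad\Delta=\Big\lceil\frac{\ln(4/\theta)}{\gamma}\Big\rceil,\quad\kappa=\frac{\theta}{8\Delta D\lambda}.$$
None of these depends on $\eta$ or $\delta$.

Give each of the $D$ bags $R$ cells. In each bag, $F=\lceil\kappa R\rceil$ cells are *fresh*. The remaining cells, $m=D(R-F)$ in total, are *pooled*. Let $m_0=\lceil\omega m\rceil$. First, draw a *center*, which consists of the following independent choices:

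- for each pooled cell $j$, a pool $a_{j,1},\dots,a_{j,B}$ of independent uniform vertices;
- a uniform ordering of the pooled cells, whose last $m_0$ cells are called *open*;
- a uniform selection $\sigma_j\in\{1,\dots,B\}$ for each pooled cell that is not open.

Given the center, draw the samples $W_1,\dots,W_\Delta$ independently, as follows. Choose uniform selections for the open cells. Fill each pooled cell $j$ with a random neighbor of $a_{j,\sigma_j}$, and each fresh cell with a uniform vertex. Then forget the order within each bag.

Since the graph is regular, each sample has distribution $\mu$. The construction draws a constant number of vertices, so its distribution can be listed in polynomial time.

*Part (a).* The patterns agree unless an open pool meets $U$, a fresh vertex lies in $U$, or a step to a neighbor enters or leaves $U$. By a union bound, this has probability at most
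$$m_0B\delta+\Delta DF\delta+2\Delta m\eta\delta\le\frac\theta4+B\delta+\frac\theta4+\Delta D\delta+4\Delta D\lambda\eta.$$
This is at most $\theta$ when $\eta_0$ is small enough.

*Part (b).* For $0\le i\le m-m_0$, let $M_i$ be the probability that a sample lies in $T$, given all the pools, the first $i$ cells of the ordering, and their selections. Then $M_{m-m_0}$ is this probability given the center. Since $(1-\gamma)^\Delta\le\theta/4$, it suffices to show that $M_{m-m_0}\ge\gamma$ with probability at least $1-3\theta/4$.

Write $M_{i-1}^{j,c}$ for the value of $M_i$ when the $i$-th cell is $j$ and its selection is $c$. For each remaining cell $j$, the average of $M_{i-1}^{j,c}$ over $c$ is $M_{i-1}$.

**Step 1: $M_0$ is rarely small.** View $1_T$ as a function of $DR$ independent uniform vertices. In a pooled cell, conditioning on the pool maps a function $\phi$ on $V$ to $\frac1B\sum_cG\phi(a_{j,c})$. This map fixes constants, preserves means, and has $L^2$ norm at most $B^{-1/2}$ on functions of mean zero. In a fresh cell, the corresponding map sends such functions to zero.

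By the orthogonal (Efron–Stein) decomposition, the tensor product of these maps also has norm at most $B^{-1/2}$ on functions of mean zero. Hence, $\operatorname{Var}(M_0)\le\mu(T)/B$. Since $\mathbb EM_0=\mu(T)\ge\theta$, Chebyshev's inequality gives
$$P(M_0<\theta/2)\le\frac4{B\theta}\le\frac\theta4.$$

**Step 2: the increments are small.** Let $j$ be the $i$-th cell. Call step $i$ *rough* if $|M_{i-1}^{j,c}-M_{i-1}|>\gamma/2$ for some $c$. Condition on the ordering, the first $i-1$ selections, and all pools except that of $j$. Let $h(b)$ be the probability that the sample lies in $T$ when cell $j$ is filled with the vertex $b$. Then $h$ does not depend on the pool of $j$, and $M_{i-1}^{j,c}=Gh(a_{j,c})$.

Consider the probability that the sample lies in $T$ as a function of the vertices in cell $j$ and in the $F$ fresh cells of the same bag. This function is symmetric and takes values in $[0,1]$. Its conditional expectation given any one argument is $h$. By orthogonality, $(F+1)\operatorname{Var}(h)\le1$.

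Let $\tau=\gamma/8$ and
$$T_1=\{|h-\mathbb Eh|>\tau\},\qquad T_2=\{|Gh-\mathbb Eh|>2\tau\}.$$
We have $\operatorname{Var}(Gh)\le\operatorname{Var}(h)$ and $F\ge\kappa/\delta$. So Chebyshev's inequality gives $\mu(T_1\cup T_2)\le\Gamma\delta$, with $\Gamma=2/(\kappa\tau^2)$. A random neighbor of any vertex in $T_2$ lies in $T_1$ with probability at least $\tau$. Hence, by Eq. 6,
$$\tau\,\mu(T_2)\le\operatorname{in}(T_1\cup T_2)\le2\Gamma^2\eta\delta.$$

If the pool of $j$ avoids $T_2$, then each $M_{i-1}^{j,c}$ is within $4\tau=\gamma/2$ of their average, and the step is not rough. So the probability that some step is rough is at most
$$\frac{2mB\Gamma^2\eta\delta}{\tau}\le\frac{4D\lambda B\Gamma^2\eta}{\tau}.$$
This is at most $\theta/4$ when $\eta_0$ is small enough.

**Step 3: small increments rarely bring $M_i$ near zero.** Call step $i$, with cell $j$, *tame* if $M_{i-1}^{j,c}\ge M_{i-1}/2$ for all $c$. Define $\Psi_i=\ln(1/M_i)$ if $M_0\ge\theta/2$ and the first $i$ steps are tame. Otherwise, define $\Psi_i=0$.

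Condition on the pools and the first $i-1$ steps, and suppose that $\Psi_{i-1}$ is defined by the first case. There are $s=m-i+1$ cells left. For each of them, let $\rho_j(c)=M_{i-1}^{j,c}/M_{i-1}$.

Given that the sample lies in $T$, the remaining selections have joint density at most $1/M_{i-1}$ with respect to the uniform distribution. Their marginal densities are the $\rho_j$. Relative entropy with respect to a product measure is superadditive, so
$$\sum_j\mathbb E_c[\rho_j\ln\rho_j]\le\ln(1/M_{i-1})=\Psi_{i-1}.$$

For $\rho\ge1/2$, we have $\rho-1-\ln\rho\le2(\rho\ln\rho-\rho+1)$. Indeed, both sides and their first derivatives vanish at $1$, and their second derivatives satisfy $\rho^{-2}\le2/\rho$. Also, $\mathbb E_c\rho_j=1$. Thus, if choosing cell $j$ makes the step tame,
$$\mathbb E_c[\Psi_i]=\Psi_{i-1}+\mathbb E_c[-\ln\rho_j]\le\Psi_{i-1}+2\,\mathbb E_c[\rho_j\ln\rho_j].$$
If it does not, then $\Psi_i=0$ and the same upper bound holds. Averaging over $j$ gives
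$$\mathbb E[\Psi_i\mid\text{past}]\le(1+2/s)\,\Psi_{i-1}.$$
This inequality is trivial when $\Psi_{i-1}$ is defined by the second case.

Dividing $\Psi_i$ by the product of the factors $1+2/s$ so far yields a nonnegative supermartingale that starts at or below $\ln(2/\theta)$. The product of all the factors is
$$\prod_{s=m_0+1}^m\Big(1+\frac2s\Big)=\frac{(m+1)(m+2)}{(m_0+1)(m_0+2)}\le\omega^{-2}.$$
By the maximal inequality for nonnegative supermartingales,
$$P\Big(\max_i\Psi_i\ge\ln\frac1\gamma\Big)\le\frac{\ln(2/\theta)}{\omega^2\ln(1/\gamma)}=\frac\theta4.$$

**Conclusion.** With probability at least $1-3\theta/4$, we have $M_0\ge\theta/2$, no step is rough, and every $\Psi_i$ is below $\ln(1/\gamma)$. On this event, $M_0>\gamma$. If the first $i-1$ steps are tame and $M_{i-1}>\gamma$, then step $i$ is tame because it is not rough. Hence, $\Psi_i=\ln(1/M_i)$ and $M_i>\gamma$. By induction, $M_{m-m_0}>\gamma$. ∎

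**The reduction.** We may assume that $\zeta<1$. Let $\xi=\zeta/(2r+2)$. Choose $\lambda$ with $e^{-\lambda}\le\xi$, and then an odd $N$ with $(1-e^{-4\lambda})^N\le\xi$. Define
$$\mathcal Z_0=\mathcal B,\qquad\mathcal Z_k=\mathcal Z_{k-1}\times\mathcal Z_{k-1}^N=\mathcal B^{(N+1)^k}.$$
For $k=1,\dots,r$ in turn, apply Lemma 5 to $\mathcal Z_k$ with
$$\theta_k=\frac{\xi}{1+\Delta_1+\dots+\Delta_{k-1}},$$
and let $\Delta_k$ be the resulting cluster size. Choose $\eta$ small enough for all $r$ applications, and take $\delta$ from the hypothesis.

Draw independently a bag $Z_0\sim\mu$ and clusters $\mathbf W^k=(W^k_1,\dots,W^k_{\Delta_k})$, for $k=1,\dots,r$. The ground truth label is
$$Y=(Z_0,\mathbf W^1,\dots,\mathbf W^r),$$
and $\mathcal Y$ is its support, which has polynomial size $L$.

Let $Q_k\in\mathcal Z_{k-1}^N$ consist of the first $N$ of the $N+1$ components of $W_1^k$, and let $Z_k=(Z_{k-1},Q_k)\in\mathcal Z_k$. We call $Z_r$ the *name* of the label. It has distribution $\mu$. The *list* of the label consists of blocks $r,r-1,\dots,1$, in this order, where block $k$ contains the names
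$$(W_i^k,Q_{k+1},\dots,Q_r)\in\mathcal Z_r,\qquad i=1,\dots,\Delta_k.$$

Let $\Lambda=\sum_k\Delta_k$. Given the true label $y$, the *tier* of a label $j$ is the first position at which its name occurs in the list of $y$. If its name does not occur, its tier is $\Lambda+1$ when $j=y$ and $\Lambda+2$ otherwise. We let $C_{jy}$ be proportional to $K^{-\mathrm{tier}}$, where $K=\lceil rL^2/\xi\rceil$.

Realize the expert with exponential variables $E_j$ as in Section 2, either kept or redrawn between rounds. Since $P(E_i/E_j\ge K)=1/(K+1)$ for $i\ne j$, all such ratios are below $K$ in all rounds with probability at least $1-\xi$. On this event, the expert picks the label with the smallest $E_j$ in the earliest tier present in the set. We analyze the *idealized expert* who always does so. This changes any accuracy by at most $\xi$.

**The YES case.** Let $A_0$ be the set of marked bags. Let $A_k$ consist of those $(z_0,\dots,z_N)\in\mathcal Z_k$ for which the first index $i$ with $z_i\notin A_{k-1}$ exists and is odd. Membership in $A_k$ depends only on the pattern, and it implies that $z_0\in A_{k-1}$. Let $S^*$ be the set of labels whose name lies in $A_r$.

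Suppose that $Z_r\in A_r$ and that the elements of each cluster share one pattern. Then $Z_k\in A_k$ for every $k$. The tuple $W_1^k$ begins with components $1,\dots,N$ of $Z_k$. Its first index outside $A_{k-1}$ is therefore even, and $W_1^k\notin A_k$. Hence, no $W_i^k$ lies in $A_k$, and no name on the list lies in $A_r$. The idealized expert thus picks $Y$ from $S^*$. By Lemma 5(a), the accuracy of $S^*$ is at least $\mu(A_r)-(r+1)\xi$.

Let $\alpha_k=\mu(A_k)$. Then $\alpha_0=1-(1-\delta)^R\in[1-e^{-\lambda},1-e^{-4\lambda}]$. Summing a geometric series gives
$$\alpha_k=\frac{\alpha_{k-1}}{1+\alpha_{k-1}}\big(1-\alpha_{k-1}^{N+1}\big)\ge\frac{\alpha_{k-1}}{1+\alpha_{k-1}}-\xi,$$
where we used $\alpha_{k-1}\le\alpha_0$. The map $\alpha\mapsto\alpha/(1+\alpha)$ is increasing and $1$-Lipschitz on $[0,1]$, and it sends $1/k$ to $1/(k+1)$. By induction, $\alpha_r\ge\frac1{r+1}-(r+1)\xi$. So the accuracy of $S^*$ is at least $\frac1{r+1}-\zeta$.

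**The NO case.** Consider any $r$-round system. Fix its coins and all the variables $E_j$, which are independent of $Y$.

We define a *virtual run*. In round $t$, let $k=r+1-t$. The virtual expert answers like the idealized one, but uses only blocks $r,\dots,k$ of the list and places all other labels in a single last tier. These blocks depend only on $\mathbf W^k,\dots,\mathbf W^r$. By induction, the set $S_t$ of the virtual run depends only on $\mathbf W^{k+1},\dots,\mathbf W^r$.

The virtual and idealized answers to $S_t$ can differ only if the names of the labels in $S_t$ miss block $k$, yet include $Z_r$ or an entry of blocks $k-1,\dots,1$. Condition on $\mathbf W^{k+1},\dots,\mathbf W^r$, and let
$$T=\{z\in\mathcal Z_k:(z,Q_{k+1},\dots,Q_r)\text{ is the name of a label in }S_t\}.$$

- If $\mu(T)\ge\theta_k$, then block $k$ is missed with probability at most $\theta_k\le\xi$, by Lemma 5(b).
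- If $\mu(T)<\theta_k$, consider $Z_r$ and the entries of blocks $k-1,\dots,1$. Each has the form $(z,Q_{k+1},\dots,Q_r)$ with $z\sim\mu$. By a union bound and the choice of $\theta_k$, one of these $z$ lies in $T$ with probability at most $\xi$.

So the virtual and idealized runs coincide with probability at least $1-r\xi$.

The output of the virtual run is independent of $Z_0$. Every bag has probability at most $R/n$, which is at most $\xi$ for large $n$. Hence, this output equals $Y$ with probability at most $\xi$. Altogether, the accuracy of the system is at most $(r+2)\xi\le\zeta$.

If the system shows $q$ sets per round, we multiply $K$ by $q$ and apply the same bound to each set. The accuracy is then at most $(qr+2)\xi$, and we choose $\xi$ smaller accordingly.

**The approximation factor.** Suppose that a polynomial-time $r$-round system guarantees the factor $1+1/r-\epsilon$, and take $\zeta=\epsilon/8$. In the YES case, its error is at most
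$$\Big(1+\frac1r-\epsilon\Big)\Big(\frac r{r+1}+\zeta\Big)\le1-\frac\epsilon2+2\zeta=1-\frac\epsilon4.$$
In the NO case, its error is at least $1-\epsilon/8$. Simulating the system with the given expert $O(\epsilon^{-2})$ times distinguishes the two cases with high probability, which implies that NP ⊆ BPP. ∎
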